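# A Short Proof That Stratification Lowers Worst-Case MSE in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Großbölting (2026) shows that stratifying a regression discontinuity (RD) estimator by a binary covariate weakly lowers its asymptotic worst-case MSE, provided a bandwidth ratio lies in a certain interval. I give a short, self-contained proof for every order of smoothness. To first order, the sampling error of the pooled estimator is that of a stratified estimator plus an uncorrelated placebo jump. The theorem thereby reduces to comparing two kernels for estimating one group share. The variance ranking follows from Pythagoras' theorem, and the bias ranking from one explicit element of the parameter space. The original claim of strict improvement under heterogeneity needs two degenerate exceptions. I prove it outside these cases and give a counterexample in each.

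**Keywords:** RD Designs, Stratification, Equivalent Kernels, Worst-Case Bias

**JEL Codes:** C14

## 1 Introduction

A sharp RD design measures a treatment effect by the jump of a regression function at a cutoff. If the population consists of two groups, there are two natural estimators. The base RD estimator ignores the labels and fits one local polynomial on each side. The Stratified RD estimator fits each group separately and weights the two jumps by estimated group shares. Großbölting (2026, Theorem 6) shows that the second has weakly smaller asymptotic worst-case MSE when the bandwidth for the shares is a suitable multiple of the main bandwidth.

The original argument, the only one I know of, expands five estimators in turn: base, within-group, oracle, share and stratified. It imports the bias theorem of Armstrong and Kolesár (2020), and adds four lemmas on suprema and seven for asymptotic normality. It is written out for local linear fits. Its lower bound on the bias of the base estimator (Proposition 8 there) is stated without a printed proof.

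In this paper I build the proof on one observation: *the base estimator also estimates the group share*. It does so implicitly, by averaging two boundary fits. The stratified estimator replaces this average by an interior fit and discards a placebo jump. The interval in the theorem is exactly the set of bandwidth ratios at which the interior fit is no worse than the average, in both variance and worst-case bias. The within-group contributions are common to the two estimators and cancel.

Making this rigorous takes two short lemmas about a single local polynomial fit. The only outside results used are Taylor's formula, Chebyshev's inequality, the Arzelà–Ascoli theorem and Lyapunov's central limit theorem. The proof covers all orders at once and includes the missing lower bound.

**Related Literature.** The estimator, parameter space and theorem are due to Großbölting (2026). From that paper I also keep the separate treatment of bias and variance, the linearization of the stratified estimator, and the idea of bounding the base bias from below using vertically shifted groups. The reduction to two share kernels and the explicit construction behind the lower bound are what I add. Equivalent kernels are classical (Fan and Gijbels 1996). The rescaling of Hölder classes and the integral formula for worst-case bias appear in Armstrong and Kolesár (2020), who build on Donoho and Low (1992). I reprove the parts I need.

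The decomposition has precedents in work on variance reduction. Calonico et al. (2019) write their covariate-adjusted estimator as the base estimator minus a multiple of the covariate's estimated jump. The multiple that appears below corresponds to the optimal adjustment of Noack et al. (2026). Frölich and Huber (2019) average covariate-specific jumps with boundary kernel weights. Lin (2013), Miratrix et al. (2013) and Negi and Wooldridge (2021) give analogous variance rankings for experiments.

## 2 Setup and Motivation

The data $(Y_i,X_i,Z_i)$, $i\le n$, are i.i.d., with group label $Z_i\in\{0,1\}$ and treatment $T_i=\mathbb 1\{X_i\ge0\}$. Write

$$Y_i=m(X_i,Z_i)+\tau(X_i,Z_i)T_i+e_i,\qquad Z_i=g(X_i)+r_i,$$

where $E[e_i\mid X_i,Z_i]=0$ and $E[r_i\mid X_i]=0$. Let $f$ be the density of $X_i$ at zero. The group shares at the cutoff are $\pi_1=g(0)$ and $\pi_0=1-g(0)$. With $\tau_z=\tau(0,z)$, the target is $\tau=\pi_0\tau_0+\pi_1\tau_1$.

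Put $\Delta m(x)=m(x,1)-m(x,0)$ and $\Delta\tau(x)=\tau(x,1)-\tau(x,0)$. The groups are *heterogeneous* unless both functions vanish identically. The observed gap between the groups is $\Delta(x)=\Delta m(x)+\Delta\tau(x)\mathbb 1\{x\ge0\}$. I describe its limits at the cutoff by their midpoint and their difference:

$$\Delta(0\pm)=a\pm\delta/2,\qquad \delta:=\Delta\tau(0),\qquad a:=\Delta m(0)+\delta/2 .$$

Fix a kernel $k$, a polynomial order $q$, a bandwidth $h$ and a bandwidth ratio $\kappa>0$. Let $U_i=X_i/h$ and $\rho(u)=(1,u,\dots,u^q)^\top$. Every fit below uses one of three windows:

$$k_+(u)=k(u)\mathbb 1\{u\ge0\},\qquad k_-(u)=k(u)\mathbb 1\{u<0\},\qquad k_\kappa(u)=k(u/\kappa).$$

For $s\in\{+,-,\kappa\}$ and a nonempty set of groups $G\subseteq\{0,1\}$, the fitted intercept for data $\xi=(\xi_i)$ is

$$A_s^G[\xi]=\rho(0)^\top\Big(\sum_{i:Z_i\in G}k_s(U_i)\rho(U_i)\rho(U_i)^\top\Big)^{-1}\sum_{i:Z_i\in G}k_s(U_i)\rho(U_i)\,\xi_i. \tag{1}$$

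I write $A_s$ when $G=\{0,1\}$ and $A_s^z$ when $G=\{z\}$.

**Base RD Estimator.** Pooling the groups gives $\hat\tau=A_+[Y]-A_-[Y]$.

**Stratified RD Estimator.** With $\hat\tau_z=A_+^z[Y]-A_-^z[Y]$ and $\hat g=A_\kappa[Z]$, set
$$\hat\tau_S=\hat g\,\hat\tau_1+(1-\hat g)\,\hat\tau_0 .$$

### 2.1 The Implicit Share Estimate: A Stylized Example

Suppose there is no outcome noise and neither $m(x,z)$ nor $\tau(x,z)$ depends on $x$. Let $\hat g_\pm=A_\pm[Z]$. The fits are linear and reproduce constants, so exactly

$$\hat\tau=\tau_0+\delta\,\frac{\hat g_++\hat g_-}{2}+a\,(\hat g_+-\hat g_-),\qquad\qquad \hat\tau_S=\tau_0+\delta\,\hat g. \tag{2}$$

Thus the base estimator is a stratified estimator with share estimate $(\hat g_++\hat g_-)/2$, plus a multiple of the estimated jump in $Z$. The true jump in $Z$ is zero. Stratification should therefore help whenever $\hat g$ is at least as good as $(\hat g_++\hat g_-)/2$. The next section shows that this comparison also settles the general case.

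## 3 General Results

The regularity conditions, Assumptions 1–3 in Appendix A, are maintained throughout.

### 3.1 Common Parameter Space

For an integer $p\ge1$, let $\mathcal F_p(M)$ be the set of functions on $\mathbb R$ whose $(p-1)$-th derivative is $M$-Lipschitz. The common parameter space $\mathcal F^R$ consists of the triples $(m,\tau,g)$ with $0\le g\le1$ and

$$
\begin{aligned}
&m(\cdot,z),\ m(\cdot,z)+\tau(\cdot,z)\in\mathcal F_p(M) &&(z=0,1),\\
&g\in\mathcal F_j(L_j) &&(1\le j\le p),\\
&|\Delta m^{(j)}|\le C_{m,j},\quad |\Delta\tau^{(j)}|\le C_{\tau,j} &&(0\le j<p).
\end{aligned}
$$

Abbreviate $L=L_p$, $C_m=C_{m,0}$ and $C_\tau=C_{\tau,0}$. If some $L_j$ is zero, then $g$ is a bounded polynomial and hence constant. Without changing the class, I may therefore take the $L_j$ to be all positive or all zero.

The criterion is that of Großbölting (2026). Let $\mathbf X,\mathbf Z$ denote the sample values of the regressors. The leading bias of $\hat\tau_S$ is

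$$LB=\sum_z\pi_zE[\hat\tau_z-\tau_z\mid\mathbf X,\mathbf Z]+\delta\,E[\hat g-\pi_1\mid\mathbf X].$$

Holding $\mathbf X,\mathbf Z$ fixed in the suprema, the worst-case bias constants are

$$b_B=\lim_{n\to\infty} h^{-p}\sup_{\mathcal F^R}\big|E[\hat\tau\mid\mathbf X]-\tau\big|,\qquad b_S=\lim_{n\to\infty} h^{-p}\sup_{\mathcal F^R}|LB| .$$

I show that the second limit exists in probability. I read the first as a lower limit in probability, so its existence need not be assumed.

Let $\mathcal V_B$ and $\mathcal V_S$ be the variances of the normal limits of $\sqrt{nh}\,(\hat\tau-E[\hat\tau\mid\mathbf X])$ and $\sqrt{nh}\,(\hat\tau_S-\tau-LB)$. Then

$$\overline{AMSE}(\hat\tau)=h^{2p}b_B^2+\frac{\mathcal V_B}{nh},\qquad \overline{AMSE}(\hat\tau_S)=h^{2p}b_S^2+\frac{\mathcal V_S}{nh}.$$

### 3.2 Two Kernels for the Group Share

The equivalent kernel of window $s$ is

$$K_s(u)=\rho(0)^\top\Gamma_s^{-1}\rho(u)k_s(u),\qquad \Gamma_s=\int k_s\rho\rho^\top .$$

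A change of variables gives $K_\kappa(u)=K_1(u/\kappa)/\kappa$. The implicit share estimate and the placebo jump in (2) correspond to

$$\bar K=\tfrac12(K_++K_-),\qquad J=K_+-K_- .$$

The kernel $\bar K$ is even and $J$ is odd. I measure the variance and the worst-case bias of a kernel $K$ by

$$\|K\|^2=\int K^2,\qquad \beta(K)=\sup_{\psi\in\mathcal F_p(1)}\Big|\int K(u)[\psi(u)-\psi(0)]\,du\Big| .$$

The admissible ratios are those at which $K_\kappa$ is no worse than $\bar K$ on either measure:

$$I_{p,q}(k)=\big\{\kappa>0:\ \|K_\kappa\|\le\|\bar K\|,\ \ \beta(K_\kappa)\le\beta(\bar K)\big\}. \tag{3}$$

Rescaling gives $\|K_\kappa\|^2=\|K_1\|^2/\kappa$ and $\beta(K_\kappa)=\kappa^p\beta(K_1)$. Also $\|\bar K\|^2=\|K_+\|^2/2$, and $\beta(\bar K)=\beta(K_+)$ by (8) below. Hence

$$I_{p,q}(k)=[\underline\kappa,\overline\kappa],\qquad \underline\kappa=\frac{2\|K_1\|^2}{\|K_+\|^2},\qquad \overline\kappa=\Big(\frac{\beta(K_+)}{\beta(K_1)}\Big)^{1/p}.$$

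This is the interval of Großbölting (2026). Indeed, by Lemma B.2, $p!\,\beta(K_+)$ and $p!\,\beta(K_1)$ equal the integrals defining the boundary and interior constants $B_{p,q}(k)$ and $B^{int}_{p,q}(k)$ (Armstrong and Kolesár 2020, Theorem 3.1).

### 3.3 Estimator Comparison

The bias gap and the variance gap have the same form. Each is a placebo term plus the difference between the two share kernels.

**Proposition 1** (Worst-Case Bias Gap)**.** *For every $\kappa>0$, we have $b_S=M\beta(J)+C_\tau L\,\beta(K_\kappa)$ and*

$$b_B-b_S\ \ge\ L\Big\{C_m\,\beta(J)+C_\tau\big[\beta(\bar K)-\beta(K_\kappa)\big]\Big\}. \tag{4}$$

*Proof.* See Appendix C. □

**Proposition 2** (Variance Gap)**.** *For every $\kappa>0$ and every element of $\mathcal F^R$, both normal limits exist, and*

$$\mathcal V_B-\mathcal V_S=\frac{\pi_0\pi_1}{f}\Big\{a^2\|J\|^2+\delta^2\big[\|\bar K\|^2-\|K_\kappa\|^2\big]\Big\}. \tag{5}$$

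*Proof.* See Appendix D. □

**Theorem 3** (Asymptotic Worst-Case MSE Comparison)**.** *Let $\kappa\in I_{p,q}(k)$. Then, at every element of $\mathcal F^R$,*

$$\overline{AMSE}(\hat\tau_S)\le\overline{AMSE}(\hat\tau).$$

*If the groups are heterogeneous, the inequality is strict outside the following two cases:*

- *(E1) $L=0$, $a=0$, and either $\delta=0$ or $\kappa=\underline\kappa$;*
- *(E2) $L>0$, $C_m=0$, $\delta=0$ and $\kappa=\overline\kappa$.*

*Proof.* By (3), every term on the right of (4) and (5) is nonnegative. This proves the inequality, and equality forces all these terms to vanish.

Suppose equality holds and the groups are heterogeneous, so that $C_m+C_\tau>0$. By (5), $a=0$, and either $\delta=0$ or $\kappa=\underline\kappa$. If $L=0$, this is (E1). If $L>0$, then (4) gives $C_m=0$, hence $C_\tau>0$ and $\kappa=\overline\kappa$. Moreover $\Delta m(0)=0$, so $\delta=2a=0$. This is (E2). □

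In particular, the improvement is strict on the whole interval whenever $L>0$ and the groups differ at the cutoff.

**Remark 1** (Kernel Specific Intervals)**.** For $p=1$ and $q=0$ we have $K_1=\bar K$, so $I_{1,0}(k)=\{1\}$ for every kernel. For $p=2$, $q=1$ and the uniform kernel, $K_+(u)=4-6u$ on $[0,1]$ and $K_1=1/2$ on $[-1,1]$. Then $\|K_+\|^2=4$, $\|K_1\|^2=1/2$, $\beta(K_+)=1/12$ and $\beta(K_1)=1/6$, so the interval is $[1/4,1/\sqrt2]$.

**Remark 2** (Neither Exception Can Be Dropped)**.** The original theorem asserts strictness under any heterogeneity. This is false as stated. In both exceptional cases (5) gives $\mathcal V_B=\mathcal V_S$, and the biases can coincide too.

In (E1), $g$ is constant, so the pooled regression functions lie in $\mathcal F_p(M)$. The bound (6) below gives $b_B\le M\beta(J)=b_S$, and equality holds in the theorem. A heterogeneous example is $m(x,z)=-z$, $\tau(x,z)=2z$ and $g=1/2$, with $p=2$, $q=1$, the uniform kernel and $\kappa=1/4$.

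In (E2) with $p=1$, the product rule shows that the pooled regression functions have Lipschitz constants at most $M$ on the left and $M+C_\tau L$ on the right. So (6) gives $b_B\le M\beta(J)+C_\tau L\beta(K_+)=b_S$, and equality holds again. A heterogeneous example is $m=0$, $\tau(x,z)=z\sin x$ and $g=1/2$, with $M=C_\tau=L=\kappa=1$ and $q=0$. For $p\ge2$, I claim only the weak inequality in (E2).

## 4 Conclusion

Pooling estimates the group share with the kernel $\bar K$ and adds a placebo jump with the kernel $J$. Stratification removes the jump and replaces $\bar K$ by $K_\kappa$. Whenever $K_\kappa$ is no worse than $\bar K$ in variance and in worst-case bias, the Stratified RD estimator is no worse than the base RD estimator in either respect.

# Appendix

## A General Assumptions

**Assumption 1** (Kernel)**.** *The kernel $k$ is bounded, symmetric and of bounded support. The matrices $\Gamma_s$ are invertible, and $q\ge p-1$.*

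**Assumption 2** (Bandwidths)**.** *The ratio $\kappa$ is fixed and $h\asymp n^{-1/(2p+1)}$, so that $h^p\asymp(nh)^{-1/2}$.*

**Assumption 3** (Distribution)**.** *For each $z$, the joint density $f_{X,Z}(x,z)$ is continuous and positive at $x=0$, and $\sigma^2(x,z)=E[e_i^2\mid X_i=x,Z_i=z]$ has positive one-sided limits there. For some $\eta>0$, $E[|e_i|^{2+\eta}\mid X_i,Z_i]$ is bounded.*

These conditions are contained in Assumptions 2–8 of Großbölting (2026), except for symmetry, invertibility and $q\ge p-1$. Those three are implicit there: the equivalent kernels must exist, the worst-case bias must be finite, and the same constants are used on both sides of the cutoff. Appendix E removes symmetry.

## B Local Polynomial Fits and Their Asymptotic Properties

Let $\Psi$ be the set of $\psi\in\mathcal F_p(1)$ with $\psi(0)=\dots=\psi^{(p-1)}(0)=0$. Define

$$\pi_G=\sum_{z\in G}\pi_z,\qquad S_K[\xi]=\frac1{nhf}\sum_{i=1}^nK(U_i)\,\xi_i .$$

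The symbol $\approx$ denotes equality up to $o_P((nh)^{-1/2})$.

**Lemma B.1** (Equivalent Kernel)**.** *For each window $s$ and each nonempty $G$:*

*(a) $\sup_{\psi\in\mathcal F_p(1)}\big|A_s^G[\psi(U)]-\int K_s\psi\big|=o_P(1)$.*

*(b) Let $\varepsilon_i$ be a fixed function of observation $i$, with $E[\varepsilon_i\mathbb 1\{Z_i\in G\}\mid X_i]=0$ and $E[\varepsilon_i^2\mid X_i]$ bounded. Then $\pi_GA_s^G[\varepsilon]\approx S_{K_s}[\varepsilon\mathbb 1\{Z\in G\}]=O_P((nh)^{-1/2})$.*

*Proof.* For bounded $w$ of bounded support, $(nh)^{-1}\sum_{i:Z_i\in G}w(U_i)$ has mean tending to $f\pi_G\int w$ and variance $O(1/(nh))$. So the matrix in (1), divided by $nh$, converges in probability to $f\pi_G\Gamma_s$. It is thus invertible with probability tending to one, and I work on that event. It follows in the same way that $A_s^G[\psi(U)]\to\int K_s\psi$ in probability for each continuous $\psi$, and that the absolute values of the weights in (1) sum to $O_P(1)$.

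(a) Both functionals return $\psi(0)$ when $\psi$ is a polynomial of degree at most $q$. Subtracting a Taylor polynomial, we may therefore restrict to $\Psi$. On a compact interval containing the support of $k_s$, this family is bounded and equicontinuous. By Arzelà–Ascoli it has a finite $\epsilon$-net in the uniform norm. The supremum is at most the maximum over the net, which is $o_P(1)$, plus $\epsilon$ times an $O_P(1)$ term that does not depend on $\epsilon$. Let $\epsilon\downarrow0$.

(b) The vector $(nh)^{-1}\sum_{i:Z_i\in G}k_s(U_i)\rho(U_i)\varepsilon_i$ has mean zero and variance $O(1/(nh))$. Replacing the normalized matrix in (1) by its limit therefore costs $o_P((nh)^{-1/2})$. □

If $\phi\in\mathcal F_p(M)$, then $u\mapsto h^{-p}\phi(hu)$ also lies in $\mathcal F_p(M)$. Since $\int K_s=1$, part (a) gives, for any constant $M$,

$$\sup_{\phi\in\mathcal F_p(M)}\big|A_s^G[\phi(X)]-\phi(0)\big|=h^p\big(M\beta(K_s)+o_P(1)\big). \tag{6}$$

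**Lemma B.2** (A Least Favorable Bump)**.** *Let $K$ be a nonzero linear combination of $K_+$, $K_-$ and $K_\kappa$. Then*

$$\beta(K)=\int|P_K|>0,\qquad P_K(t):=\operatorname{sgn}(t)\int_{\{u:\,u/t>1\}}K(u)\frac{(u-t)^{p-1}}{(p-1)!}\,du, \tag{7}$$

*and $\int K\psi=\beta(K)$ for some compactly supported $\psi\in\Psi$.*

*Proof.* Since $\int K(u)u^j\,du=0$ for $1\le j<p$, we have $\beta(K)=\sup_\Psi|\int K\psi|$. This is positive, because $\Psi$ contains a nonzero multiple of every smooth function with compact support not containing zero. For $\psi\in\Psi$, Taylor's formula with integral remainder gives

$$\int K\psi=\int\psi^{(p)}P_K .$$

The supremum is therefore $\int|P_K|$. It is attained by the $\psi_0\in\Psi$ with $\psi_0^{(p)}=\operatorname{sgn}P_K$.

As $P_K$ has bounded support, $\psi_0$ is a polynomial of degree less than $p$ on each tail. Take a smooth $\chi$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\psi(u)=\psi_0(u)\chi(u/R)$ with $R$ large, so that $\psi=\psi_0$ on $[-R,R]$. On $R\le|u|\le2R$, each term in Leibniz's formula for $\psi^{(p)}$ is $O(R^{p-1-j}R^{-(p-j)})=O(1/R)$. Hence $\psi\in\Psi$ and $\int K\psi=\int K\psi_0$ for large $R$. □

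The functions $P_{K_+}$ and $P_{K_-}$ live on opposite half-lines, and their absolute values are mirror images. So (7) gives

$$\beta(K_+)=\beta(K_-)=\beta(\bar K)=\tfrac12\beta(J). \tag{8}$$

## C Asymptotic Worst-Case Bias Comparison

*Proof of Proposition 1.* Let $\psi$ be the bump that Lemma B.2 provides for $J$. The equality $\int K_+\psi-\int K_-\psi=\beta(K_+)+\beta(K_-)$ forces $\int K_\pm\psi=\pm\beta(K_\pm)$. For a compactly supported $\varphi\in\Psi$, consider

$$m(x,z)=Mh^p\psi(x/h)+C_mz,\qquad \tau(x,z)=C_\tau z,\qquad g(x)=\tfrac12+Lh^p\varphi(x/h). \tag{9}$$

This triple lies in $\mathcal F^R$ for small $h$. The bounds of order $p$ hold by scaling, and $\Delta m=C_m$ and $\Delta\tau=C_\tau$ are constant. For $0\le j<p$, the $j$-th derivative of $g-\frac12$ is $O(Lh^{p-j})$ uniformly on $\mathbb R$. This gives $0\le g\le1$ and the remaining bounds on $g$.

*Base RD.* Take $\varphi=\psi$. Up to additive constants, the pooled regression function is

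$$(M+C_mL)\,h^p\psi(x/h)\ \text{ on the left},\qquad (M+C_mL+C_\tau L)\,h^p\psi(x/h)\ \text{ on the right}.$$

Evaluating the bias at this one triple with Lemma B.1(a) yields

$$b_B\ge(M+C_mL)\,\beta(J)+C_\tau L\,\beta(K_+). \tag{10}$$

*Stratified RD.* Apply (6) to each fit in $LB$, and use $\pi_0+\pi_1=1$ and $|\delta|\le C_\tau$. Uniformly over $\mathcal F^R$,

$$h^{-p}|LB|\le M\beta(J)+C_\tau L\,\beta(K_\kappa)+o_P(1).$$

By Lemma B.1(a), the triple (9) attains this bound up to $o_P(1)$ when $\varphi$ is the bump for $K_\kappa$. This gives $b_S$. Subtracting it from (10) and using (8) gives (4). □

## D Asymptotic Variance Comparison

*Proof of Proposition 2.* I show that the two sampling errors differ only in the kernel applied to $r$.

*Base RD.* We have $Y_i-E[Y_i\mid X_i]=e_i+\Delta(X_i)r_i$. Lemma B.1(b) gives $\hat\tau-E[\hat\tau\mid\mathbf X]\approx S_J[e+\Delta(X)r]$. Replacing $\Delta(X_i)$ by its one-sided limit at zero changes this by a centered term of variance $o(1/(nh))$. Since $\Delta(0+)K_+-\Delta(0-)K_-=aJ+\delta\bar K$, we obtain

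$$\hat\tau-E[\hat\tau\mid\mathbf X]\approx S_J[e]+S_{aJ+\delta\bar K}[r]. \tag{11}$$

*Stratified RD.* The following identity is exact:

$$\hat\tau_S-\tau-LB=\sum_z\pi_z\big(A_+^z[e]-A_-^z[e]\big)+\delta A_\kappa[r]+(\hat g-\pi_1)(\hat\tau_1-\hat\tau_0-\delta).$$

Both factors in the last term are $O_P((nh)^{-1/2})$ by (6), Lemma B.1(b) and Assumption 2, so that term is negligible. Applying Lemma B.1(b) to the others and summing over $z$ gives

$$\hat\tau_S-\tau-LB\approx S_J[e]+S_{\delta K_\kappa}[r]. \tag{12}$$

*Comparison.* For bounded $H$ of bounded support, $\sqrt{nh}\,(S_J[e]+S_H[r])$ is a sum of $n$ i.i.d. centered terms. Their absolute moments of order $2+\eta$ sum to $O((nh)^{-\eta/2})$. The two parts are uncorrelated because $E[e_i\mid X_i,Z_i]=0$, and $E[r_i^2\mid X_i=x]\to\pi_0\pi_1$ as $x\to0$. By Lyapunov's theorem the sum is asymptotically normal, with variance

$$\mathcal V_O+\frac{\pi_0\pi_1}{f}\|H\|^2,\qquad \mathcal V_O=\frac1f\sum_z\pi_z\Big(\|K_+\|^2\sigma^2(0+,z)+\|K_-\|^2\sigma^2(0-,z)\Big).$$

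By (11) and (12), $H=aJ+\delta\bar K$ gives $\mathcal V_B$ and $H=\delta K_\kappa$ gives $\mathcal V_S$. These values agree with the constants in Theorems 1 and 2 of Großbölting (2026). Finally, $J$ is odd and $\bar K$ is even, so

$$\|aJ+\delta\bar K\|^2=a^2\|J\|^2+\delta^2\|\bar K\|^2 .$$

Subtracting gives (5). □

## E Variants of the Assumptions

**Separate smoothness bounds.** Definition 11 of Großbölting (2026) imposes $\tau(\cdot,z)\in\mathcal F_p(M')$ in place of the bound on $m+\tau$. For that class, add $M'h^p\psi(x/h)$ to $\tau(x,z)$ in (9). Both $b_S$ and the right side of (10) increase by $M'\beta(K_+)$, so (4) and Theorem 3 are unchanged.

**Asymmetric kernels.** Put $\lambda=\|K_-\|^2/\|J\|^2$, and redefine $\bar K=\lambda K_++(1-\lambda)K_-$ and $a=\Delta m(0)+(1-\lambda)\delta$. Then (11) still holds, $\int J\bar K=0$, and $\beta(J)=\beta(K_+)+\beta(K_-)$. The same proofs give both propositions and Theorem 3, with $\beta(K_+)$ in place of $\beta(\bar K)$ in (3) and (4).
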